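# Too Many Tests to Choose From: the price of hindsight in closed testing of independent $p$-values

Claude

*Autonomous unpublished manuscript*

## Abstract

A closed testing procedure needs a local test for every intersection hypothesis, and no choice is best for all data. We ask how closely one procedure, fixed in advance, can follow the best procedure chosen after seeing the data. We assume that the $p$-values of the true hypotheses are independent. The competitors are all monotone, symmetric, simultaneous upper confidence bounds for the number of true hypotheses in a set.

For $\alpha<1/2$ and $L=\log(1/\alpha)$, we construct one level-$\alpha$ procedure with three guarantees. They hold for every data set, every set of hypotheses and every number $m$ of hypotheses. First, for each $C>1$, it is at least as good as any competitor run at level $\alpha e^{-c(C)\sqrt L}$ on the $p$-values multiplied by $C$. Second, the competitor may keep level $\alpha$ if $C=(4+o(1))L/(\log L)^2$ as $\alpha\to0$. Third, if a level-$\alpha$ competitor that ignores $p$-values above a fixed $\tau<1$ reports the bound $v$, then ours is at most $v+(1+o(1))\sqrt{2v\log\log v}$ as $v\to\infty$.

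The order $\sqrt L$ and the constant $4$ are optimal, and the attainable excess in the third guarantee is characterized by Kolmogorov's integral test. With neither inflation nor excess, the level of the competitors must fall to $m^{-2\gamma+o(1)}$, where $\gamma>1/2$ is a known persistence exponent.

## 1 Introduction

The question of which combination test to use is almost as old as combination tests. In 1954, Birnbaum showed that every monotone way of combining independent $p$-values is optimal against some alternative (Birnbaum, 1954; see also Heard and Rubin-Delanchy, 2018). In 1976, Marcus et al. showed how tests of joint hypotheses give control of the family-wise error rate (FWER), and Goeman and Solari (2011) used the same Closed Testing Procedure to bound the number of true hypotheses in all sets simultaneously. Only closed testing procedures are admissible for this purpose (Goeman et al., 2021; see Tran et al., 2026, for a recent characterization). These results leave the choice of local tests open.

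Mogensen and Markussen (2021) made the difficulty concrete. They considered the TMTI$_\infty$ test, which is the one-sided exact test of Berk and Jones (1979), and proposed *mixture* procedures, in which the local test changes with the size of the intersection. On their data, a mixture made seven rejections with FWER control where TMTI$_\infty$ made four. With $2$-FWER control, the counts were eight and eleven. They caution that the local tests must be chosen beforehand. How much does one lose by following this advice, and is there a choice that never loses much?

Earlier optimality results mostly concern a model for the false hypotheses. Acharya et al. (2013) match the best global test against any decreasing density, using $O(n\sqrt{\log n})$ observations in place of $n$. Goeman et al. (2019) and Meah et al. (2024) study consistency of simultaneous bounds. Confidence bands of iterated-logarithm type are used by Meinshausen and Rice (2006), Dümbgen and Wellner (2023) and Meah et al. (2024). The closest result to ours concerns arbitrary dependence. There, Vovk et al. (2022, Theorem 3.1) show that the Simes statistic is the smallest $p$-value any symmetric merging rule can give, and the factor $\sum_{k\le m}1/k$ of Hommel (1983) is what makes it valid. To our knowledge, the corresponding question under independence has not been answered, even for the global null hypothesis.

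In this paper, we answer it for the full closed testing problem, with no model for the false hypotheses. We first identify the best monotone, symmetric bound available in hindsight. We then find what it costs to match this bound, when the cost is paid in the size of the $p$-values, in the significance level, or in the number of discoveries. Finally, we show that one procedure attains all the upper bounds that do not depend on $m$. Proofs are given in the appendix.

## 2 The best procedure in hindsight

### 2.1 Notation and setup

Let $\mathcal I=\{1,\dots,m\}$ index the hypotheses, and let $\mathcal I_0$ index the true ones. We assume that $(P_i)_{i\in\mathcal I_0}$ are independent and that $\mathbb P(P_i\le t)\le t$ for $i\in\mathcal I_0$. The other $p$-values are arbitrary. Throughout, $\alpha\in(0,1/2)$, $L=\log(1/\alpha)$ and $z=\Phi^{-1}(1-\alpha)$.

A *bound* is a measurable map $V(\mathcal J;\boldsymbol p)\in\{0,\dots,|\mathcal J|\}$, defined for $\mathcal J\subseteq\mathcal I$ and $\boldsymbol p\in[0,1]^m$. It has *level* $\beta$ if, under every distribution as above,

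$$\mathbb P\big(|\mathcal J\cap\mathcal I_0|\le V(\mathcal J;\boldsymbol P)\text{ for all }\mathcal J\subseteq\mathcal I\big)\ge1-\beta .$$

Smaller bounds are better. A bound is *monotone* if it is non-decreasing in each $p_i$. It is *symmetric* if $V(\sigma\mathcal J;\sigma\boldsymbol p)=V(\mathcal J;\boldsymbol p)$ for every relabelling $\sigma$. We write $\mathcal V_\beta$ for the class of monotone, symmetric bounds of level $\beta$.

The Closed Testing Procedure with given local tests reports

$$V(\mathcal J;\boldsymbol p)=\max\{|\mathcal K\cap\mathcal J|:\ \text{the local test does not reject }\mathcal K\},\tag{1}$$

where $\mathcal K=\emptyset$ is never rejected. Suppose that for each size $n$ we use one monotone, symmetric test of $n$ $p$-values, with size at most $\beta$ under uniformity. Then (1) belongs to $\mathcal V_\beta$, because it can only fail if $\mathcal I_0$ is rejected. Thus $\mathcal V_\beta$ contains the closures of the Bonferroni, Simes, Fisher and TMTI$_\infty$ tests, their truncated versions, and all mixtures of these. A monotone, symmetric rule that rejects a set $\mathcal R$ with $k$-FWER control is included through the bound $\min(|\mathcal J|,\,|\mathcal J\setminus\mathcal R|+k-1)$.

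### 2.2 Definition of the hindsight bound

**Definition 1.** Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. For $\boldsymbol q\in[0,1]^n$, put

$$T(\boldsymbol q)=\mathbb P\big(U_{(k)}\le q_{(k)}\text{ for }k=1,\dots,n\big),$$

with $T=1$ when $n=0$. The *hindsight bound* at level $\beta\in(0,1)$ is

$$V^*_\beta(\mathcal J;\boldsymbol p)=\max\{|\mathcal K\cap\mathcal J|:\ T(\boldsymbol p_{\mathcal K})>\beta\}.$$

The statistic $T$ was used for rank aggregation by Stuart et al. (2003). It is not a valid $p$-value (Aerts et al., 2006). Its role here is that of the Simes statistic in Vovk et al. (2022).

**Theorem 1.** For all $\mathcal J$ and $\boldsymbol p$,

$$V^*_\beta(\mathcal J;\boldsymbol p)=\min_{V\in\mathcal V_\beta}V(\mathcal J;\boldsymbol p),$$

and the minimum is attained by a mixture Closed Testing Procedure. Furthermore, let $V$ be monotone with level $\beta$, but not necessarily symmetric, and let $\beta<\beta'<1$. Then $V(\sigma\mathcal J;\sigma\boldsymbol p)<V^*_{\beta'}(\mathcal J;\boldsymbol p)$ for at most a fraction $\beta/\beta'$ of all relabellings $\sigma$.

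**Remark 1.** The last statement says that weights or a prior ordering can beat the hindsight bound only to the extent that the labels are informative.

## 3 Matching every procedure at once

Write $C\boldsymbol p$ for the vector with coordinates $\min(Cp_i,1)$.

**Definition 2.** A bound $V$ *matches level $\beta$ at inflation $C\ge1$* if

$$V(\mathcal J;\boldsymbol p)\le V'(\mathcal J;C\boldsymbol p)\qquad\text{for all }\mathcal J,\ \boldsymbol p\text{ and }V'\in\mathcal V_\beta .$$

Such a bound certifies every FWER rejection, every $k$-FWER rejection and every count of discoveries that any member of $\mathcal V_\beta$ obtains from the inflated $p$-values. Define

$$\pi_n(\beta,C)=\mathbb P\big(T(C\boldsymbol U)\le\beta\big),\qquad \boldsymbol U=(U_1,\dots,U_n).$$

**Lemma 1.** A level-$\alpha$ bound that matches level $\beta$ at inflation $C$ exists if and only if $\pi_n(\beta,C)\le\alpha$ for all $n\le m$. In that case, the closure of the local tests $\{T(C\boldsymbol p_{\mathcal K})\le\beta\}$ is such a bound.

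Our first main result describes when this condition holds. In it, "can be matched" means by a bound of level $\alpha$.

**Theorem 2.**

(a) Let $C>1$. There is a constant $c(C)$ such that level $\alpha e^{-c(C)\sqrt L}$ can be matched at inflation $C$, for all $\alpha$ and $m$. If $c<2/\sqrt C$ and $\alpha$ is sufficiently small, then level $\alpha e^{-c\sqrt L}$ cannot be matched at inflation $C$ for any $m\ge\sqrt L$.

(b) Let $C^*(\alpha)$ be the infimum of the inflations at which level $\alpha$ itself can be matched for every $m$. Then $C^*(\alpha)<\infty$, and

$$C^*(\alpha)=(4+o(1))\frac{L}{(\log L)^2}\qquad\text{as }\alpha\to0 .$$

(c) Let $C=1$ and fix $\alpha$. The supremum of the levels that can be matched is $m^{-2\gamma+o(1)}$ as $m\to\infty$. Here $\gamma>1/2$ is the exponent of Mallein and Miłoś (2018), recalled in Section A.1.

**Remark 2.** There is an abrupt change at $C=1$. Choosing the local tests after seeing the data requires a correction of the level that grows faster than the Bonferroni factor $m$. If the $p$-values are first multiplied by $1.01$, it suffices to replace $\alpha$ by $\alpha^{1+o(1)}$ as $\alpha\to0$, uniformly in $m$.

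**Remark 3.** The constant $C^*(\alpha)$ is the counterpart, under independence, of Hommel's factor. Its finiteness is easy to see: by Lemma 3(i) below, the closed Simes test matches level $\alpha$ at inflation $4/\alpha$. Part (b) replaces $4/\alpha$ by the optimal rate.

## 4 The price in the number of discoveries

We now keep the competitors at level $\alpha$, do not inflate the $p$-values, and ask how many discoveries must be given up. For $\tau\in(0,1)$, let $\boldsymbol p^\tau$ be $\boldsymbol p$ with all coordinates above $\tau$ replaced by $1$. A bound is *$\tau$-truncated* if it depends on $\boldsymbol p$ only through $\boldsymbol p^\tau$. By Theorem 1, the best such member of $\mathcal V_\alpha$ in hindsight gives $V^*_\alpha(\mathcal J;\boldsymbol p^\tau)$.

Let $\psi:[0,\infty)\to[\max(1,z),\infty)$ be continuous and non-decreasing, with $\psi(x)=O(\log x)$ as $x\to\infty$. Define

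$$I(\psi)=\int_1^\infty\psi(x)e^{-\psi(x)^2/2}\,\frac{dx}{x}.$$

**Theorem 3.** Fix $\alpha$, $\tau\in(0,1)$ and $\psi$ as above. The following are equivalent.

(i) $I(\psi)<\infty$.

(ii) There is a constant $A$ such that, for every $m$, some level-$\alpha$ bound $V$ satisfies

$$V(\mathcal J;\boldsymbol p)\le v+\sqrt v\,\big(\psi(v)-z\big)+A,\qquad v=V^*_\alpha(\mathcal J;\boldsymbol p^\tau),\tag{2}$$

for all $\mathcal J$ and $\boldsymbol p$.

Under (i), $V$ can be chosen as a Closed Testing Procedure that does not depend on $\tau$ and has any prescribed level $\alpha_0\in(0,\alpha]$. The constant $A$ then depends on $\alpha$, $\alpha_0$, $\tau$ and $\psi$.

For example, suppose $\psi(v)^2=2\log\log v+c\log\log\log v$ for large $v$. Then (2) is attainable if and only if $c>3$.

The procedure is explicit. Let $N_{\mathcal K}(t)=|\{i\in\mathcal K:p_i\le t\}|$ and $n=|\mathcal K|$. We reject $\mathcal K$ if

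$$N_{\mathcal K}(t)>nt+\min\Big\{\sqrt{nt}\,\psi_1(nt)+B,\ B\sqrt n\,t^{2/5}\Big\}\quad\text{for some }t\in[0,1].\tag{3}$$

Here $B$ is a constant, and $\psi_1\le\psi$ is given in Section A.7. The first boundary governs sets with few true hypotheses compared with $n$, and the second governs the remaining sets.

Truncation cannot be dropped from Theorem 3.

**Lemma 2.** There is $\delta=\delta(\alpha)>0$ with the following property. For all large $m$ and every level-$\alpha$ bound $V$, some $\boldsymbol p$ has $V(\mathcal I;\boldsymbol p)=m$ and $V^*_\alpha(\mathcal I;\boldsymbol p)\le(1-\delta)m$.

The guarantees of Theorems 2 and 3 do not compete with each other.

**Theorem 4.** Let $I(\psi)<\infty$. There is one family of monotone, symmetric local tests, not depending on $m$, whose closure has level $\alpha$ and satisfies all of the following.

1. For every $C>1$, it matches level $\alpha e^{-c'(C)\sqrt L}$ at inflation $C$, where $c'(C)$ depends only on $C$.
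2. It matches level $\alpha$ at an inflation $C_\alpha$, where $C_\alpha/C^*(\alpha)\to1$ as $\alpha\to0$.
3. It satisfies (2) for every $\tau<1$, with $A$ not depending on $m$.

### 4.1 A remark on existing procedures

The usual choices do not have these properties. Fix $k$, $\beta$ and $C$. Let $k$ of the $p$-values equal $\beta/(Cm)$, and let the rest equal $1$. The level-$\beta$ Bonferroni test rejects all $k$ hypotheses from $C\boldsymbol p$. For large $m$, Fisher's test does not even reject the global null hypothesis. Neither does TMTI$_\infty$, since its statistic has a positive limit while its critical value tends to zero (Moscovich et al., 2016, Theorem 4.1). Hence neither closure matches a fixed level at a fixed inflation, and neither satisfies (2).

For the Simes test, let all $p$-values equal some $t\in(\alpha,\tau]$. Its closure gives $V(\mathcal I)=m$, while $V^*_\alpha(\mathcal I)<\log\alpha/\log t$. So it also fails (2) when $\tau>\alpha$.

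## 5 Computational considerations

The statistic $T$ of $n$ $p$-values is a one-sided boundary probability and can be evaluated in $O(n^2)$ arithmetic operations (Moscovich et al., 2016). Condition (3) only needs to be checked at the observed $p$-values.

Both tests are monotone and symmetric, so the shortcut of Dobriban (2020) and Mogensen and Markussen (2021) applies. To decide whether $V(\mathcal J)\ge v$, it suffices to test the at most $m$ sets $\mathcal K_n$ of Section A.2. The procedures of Lemma 1 and Theorem 3 therefore need $O(m\log m)$ local tests for each set $\mathcal J$. The same holds for Theorem 4 if its first guarantee is only required for finitely many $C$.

## 6 Conclusion

When the true hypotheses have independent $p$-values, one Closed Testing Procedure is nearly as good as the best monotone, symmetric procedure on every data set. In Section 3, we showed that any inflation of the $p$-values makes the price of hindsight independent of $m$, and that without inflation it is polynomial in $m$. In Section 4, we characterized the price in discoveries against truncated competitors.

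The guarantees hold in finite samples, but their sharpness is asymptotic. We have not optimized the numerical constants and make no claim about power at moderate sample sizes. The best constant in Theorem 2(a) remains open.

## Appendix A: Proofs

### A.1 Preliminaries

Let $N_n(t)=|\{i\le n:U_i\le t\}|$, let $\Pi$ be a unit-rate Poisson process, and let $\varphi$ be the standard normal density. We use Harris's inequality: decreasing events of independent variables are positively correlated.

**Lemma 3.**

(i) For $a>1$, $\mathbb P(U_{(k)}\le ak/n\text{ for all }k)\ge c_a$, where $c_a>0$ does not depend on $n$ and $c_4\ge3/4$.

(ii) For $\rho\in(0,1]$ and $y>0$, $\mathbb P(\sup_{t\le\rho}|N_n(t)-nt|>y)\le4n\rho/y^2$.

(iii) For any function $g$,
$$\mathbb P(\exists t\le 1:N_n(t)>g(t))\le2\,\mathbb P(\exists t\le1:\Pi(nt)>g(t)).$$

*Proof.* (i) Chernoff's bound gives $\mathbb P(U_{(k)}>ak/n)\le(ae^{1-a})^k$. By Harris's inequality we may take $c_a=\prod_{k\ge1}(1-(ae^{1-a})^k)$. Since $4e^{-3}<1/5$, we have $c_4\ge3/4$.

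(ii) For $\rho\le1/2$, apply Doob's inequality to the martingale $(N_n(t)-nt)/(1-t)$. This gives the bound $2n\rho/y^2$. For $\rho>1/2$, apply this bound to each half of $[0,1]$.

(iii) Given $\Pi(n)\ge n$, the process $\Pi(nt)$ stochastically dominates $N_n(t)$. The conditioning event has probability at least $1/2$. ∎

We also use two published results.

**Feller's test** (Feller, 1946; see Einmahl, 1989). Let $S_j$ be a random walk whose steps have mean $0$, variance $1$ and a finite third moment. Let $\psi\ge1$ be non-decreasing. Then $\mathbb P(S_j>\sqrt j\,\psi(j)\text{ infinitely often})$ is $0$ if $I(\psi)<\infty$, and $1$ otherwise.

**Persistence above a random wall** (Mallein and Miłoś, 2018, Theorems 1.1 and 1.9). There is a universal constant $\gamma>1/2$ with the following property. Let $X$ and $W$ be independent centred random walks whose steps have the same positive variance and some finite exponential moment. Let $x>0$ and $0<b\le\infty$. Then

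$$\mathbb P\big(x+X_k\ge W_k\text{ for all }k\le N,\ 0<X_N-W_N<b\sqrt N\ \big|\ W\big)=N^{-\gamma+o(1)}$$

almost surely on the event that $\mathbb P(x+X_k\ge W_k\text{ for all }k\le N\mid W)>0$ for every $N$. This event has probability one when the two walks have the same centred exponential steps, up to a common sign.

### A.2 Proof of Theorem 1

Let $V$ be monotone with level $\beta$, and fix $\mathcal J$, $\boldsymbol p$ and $\mathcal K$ with $|\mathcal K|=n$. Let $f$ be the fraction of relabellings with $V(\sigma\mathcal J;\sigma\boldsymbol p)<|\mathcal K\cap\mathcal J|$.

Define $\boldsymbol q$ to be zero outside $\mathcal K$. On $\mathcal K$, assign the values $U_{(1)},\dots,U_{(n)}$ in the order of the ranks of $\boldsymbol p_{\mathcal K}$. Let $\sigma$ be an independent, uniformly random relabelling. Given $\sigma\mathcal K$, the coordinates of $\sigma\boldsymbol q$ in $\sigma\mathcal K$ are independent and uniform, so this is an allowed distribution with $\mathcal I_0=\sigma\mathcal K$.

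The event $\boldsymbol q\le\boldsymbol p$ has probability $T(\boldsymbol p_{\mathcal K})$ and is independent of $\sigma$. On this event, $V(\sigma\mathcal J;\sigma\boldsymbol q)\le V(\sigma\mathcal J;\sigma\boldsymbol p)$. So $V$ fails with probability at least $fT(\boldsymbol p_{\mathcal K})$, and therefore $fT(\boldsymbol p_{\mathcal K})\le\beta$. This proves the last statement of the theorem. If $V$ is symmetric, then $f\in\{0,1\}$, and $T(\boldsymbol p_{\mathcal K})>\beta$ forces $f=0$. Hence $V\ge V^*_\beta$.

For attainment, put $v=V^*_\beta(\mathcal J;\boldsymbol p)+1$. We may assume $v\le|\mathcal J|$. For $n\ge v$, let $\mathcal K_n$ consist of the $v$ largest $p$-values in $\mathcal J$ and the $n-v$ largest of the remaining $p$-values. Among sets of size $n$ with at least $v$ elements in $\mathcal J$, this set has the most $p$-values above every threshold. It therefore has the largest order statistics.

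At size $n\ge v$, reject when all order statistics are at most those of $\boldsymbol p_{\mathcal K_n}$. At smaller sizes, never reject. The test of size $n$ has Type I error $T(\boldsymbol p_{\mathcal K_n})$, which is at most $\beta$ by the choice of $v$. At $\boldsymbol p$, all sets with $|\mathcal K\cap\mathcal J|\ge v$ are rejected, so (1) is at most $v-1$. ∎

### A.3 Proof of Lemma 1

By Theorem 1, matching means that $V(\mathcal J;\boldsymbol p)\le V^*_\beta(\mathcal J;C\boldsymbol p)$ always. The right side is the closure of the stated tests, which proves sufficiency.

Conversely, let the $n$ $p$-values in $\mathcal I_0$ be uniform and let all others be zero. Every proper superset of $\mathcal I_0$ has $T=0$. Thus $T(C\boldsymbol P_{\mathcal I_0})\le\beta$ implies $V(\mathcal I_0;\boldsymbol P)<n$, which has probability at most $\alpha$. ∎

### A.4 Proof of Theorem 2(a)

**Upper bound.** We show that, for all $n$, $\beta$ and $\epsilon\in(0,1)$,

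$$\pi_n(\beta,C)\le c\,\beta^{1-\epsilon}e^{c/\epsilon}.\tag{4}$$

In this proof, $c$ denotes constants that depend only on $C$. Put

$$\rho=\sqrt C,\qquad t_j=\rho^{-j},\qquad \eta=\tfrac13(\log\rho-1+1/\rho)>0,\qquad a=1+\eta .$$

We may assume $\beta<c_a$. Let $\boldsymbol P$ be a uniform sample of size $n$, independent of $\boldsymbol U$. For $j\ge1$, put $M_j=|\{i:P_i\le t_{j+1}\}|$ and $M_j'=N_n(t_j)$.

If $M'_j\ge M_j$ for all $j\ge1$, then $U_{(k)}\le CP_{(k)}$ for all $k$. Indeed, if $t_{j+2}<P_{(k)}\le t_{j+1}$ with $j\ge1$, then $U_{(k)}\le t_j<CP_{(k)}$. If $P_{(k)}>t_2$, there is nothing to prove.

Let $h$ be the least $j\ge1$ with $M_j>nt_j/a$. If there is none, Lemma 3(i) gives $T(C\boldsymbol P)\ge c_a>\beta$. Otherwise, put $k=M_h\ge1$. We have $nt_h\ge1/\rho$, because either $h=1$ or $1\le M_{h-1}\le nt_{h-1}$.

Let $\mu$ and $\nu$ be the probability mass functions of $(M_j)_{j\ge h}$ and $(M_j')_{j\ge h}$, evaluated at the observed sequence $(M_j)_{j\ge h}$. Condition on $M'_j=M_j$ for all $j\ge h$. The other $n-k$ of the $U_i$ are then uniform on $(t_h,1]$. For $j<h$,

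$$M_j-k\le\frac{nt_j}{a}-k\le\frac{n-k}{a}\cdot\frac{t_j-t_h}{1-t_h}.$$

The second inequality is linear in $t_j$ and holds at $t_j=t_h$ and at $t_j=1$. By Lemma 3(i), we have $M_j'\ge M_j$ for all $j<h$ with conditional probability at least $c_a$. Hence $T(C\boldsymbol P)\ge c_a\nu$.

Write $t=t_h$. Since $nt<ak$ and $t\le1/\rho$,

$$\log\frac\mu\nu=-k\log\rho+(n-k)\log\frac{1-t/\rho}{1-t}\le-k\log\rho+k\Big(1-\frac1\rho\Big)\frac{a-t}{1-t}\le-2\eta k .$$

It follows that

$$\mu\,\mathbf 1\{c_a\nu\le\beta\}\le c_a^{-1}\beta^{1-\epsilon}e^{-2\eta k}\nu^\epsilon .$$

Put $d_j=M_j-M_{j+1}$, so that $k=\sum_{j\ge h}d_j$. The multinomial formula, applied to the cells with $nt_j\le1$, gives $\nu\le\prod_{j\ge h}\min(1,nt_j)^{d_j}$. We bound one factor $e^{-\eta k}$ by $e^{-\eta nt_h/a}$ and sum over all sequences $(d_j)$. This gives

$$\pi_n(\beta,C)\le c_a^{-1}\beta^{1-\epsilon}\sum_{h:\,nt_h\ge1/\rho}e^{-\eta nt_h/a}\prod_{j\ge h}\frac1{1-e^{-\eta}\min(1,nt_j)^\epsilon}.$$

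At most $\log_\rho(\rho nt_h)$ of the factors have $nt_j>1$, and their product is at most $(\rho nt_h)^c$. The product of the others is at most $\exp(c\sum_{i\ge0}\rho^{-i\epsilon})\le e^{c/\epsilon}$. The numbers $nt_h$ form a geometric sequence, so the remaining sum is bounded uniformly in $n$. This proves (4).

Now take $\epsilon=1/(2\sqrt L)<2/3$ and $\beta=\alpha e^{-K\sqrt L}$. Then (4) gives

$$\sup_n\pi_n(\beta,C)\le c\,\alpha\exp\big\{(\tfrac12+2c-K/3)\sqrt L\big\}.\tag{5}$$

Since $L>\log2$, this is below any prescribed fraction of $\alpha$ once $K$ is large, uniformly in $\alpha$. Lemma 1 now applies.

**Lower bound.** We have $T(\boldsymbol q)\le n!\prod_iq_i$. Also, $\mathbb P(\prod_iU_i\le y)\ge y\log^{n-1}(1/y)/(n-1)!$ for $y\in(0,1)$. Hence, for $\beta\le\alpha$,

$$\pi_n(\beta,C)\ge\frac{\beta L^{n-1}}{C^n\,n!\,(n-1)!}.\tag{6}$$

For $n=\lfloor\sqrt{L/C}\rfloor$, Stirling's formula shows that the right side is $\beta\exp\{(2+o(1))\sqrt{L/C}\}$ as $\alpha\to0$. This exceeds $\alpha$ if $\beta=\alpha e^{-c\sqrt L}$ with $c<2/\sqrt C$. ∎

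### A.5 Proof of Theorem 2(b)

Take $\beta=\alpha$ and $n=\lfloor\frac12\log L\rfloor$ in (6). Then

$$C^*(\alpha)\ge\Big(\frac{L^{n-1}}{n!\,(n-1)!}\Big)^{1/n}=(4+o(1))\frac L{(\log L)^2}.$$

For the other direction, we prove that for $C\ge74$ and all $n$,

$$\pi_n(\alpha,C)\le\frac{110\,\alpha}{C}\exp\Big\{\Big(2+\frac{2738}{C}\Big)\sqrt{L/C}\Big\}.\tag{7}$$

For fixed $\alpha$, the right side tends to zero as $C\to\infty$. If $C=(4+\delta)L/(\log L)^2$ with $\delta>0$ fixed, it is $o(\alpha)$ as $\alpha\to0$. So (7) suffices. We use the classical decomposition of a walk along its convex minorant, as in Spitzer (1956).

**A lower bound for $T$.** Let $\boldsymbol P$ be a uniform sample. Put $P_{(0)}=0$, $n_j=n-j+1$ and $\xi_j=Cn_j(P_{(j)}-P_{(j-1)})$. For every $l$, the joint density of $(\xi_1,\dots,\xi_l)$ is at most $C^{-l}$.

The greatest convex minorant of the partial sums of the $\xi_j$ divides $\{1,\dots,n\}$ into consecutive blocks, with lengths $k_i$ and means $y_1<y_2<\cdots$. The first $l$ terms of block $i$ sum to at least $ly_i$. Let $d$ be the number of blocks with $y_i<4$, and let $\kappa$ be their total length.

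Consider one of these blocks, with first index $j$, length $k$ and mean $y$. For $l\le k$,

$$C(P_{(j+l-1)}-P_{(j-1)})\ge ly/n_j .$$

We require each spacing of $\boldsymbol U$ in the block to be at most $y/n_j$. Given the earlier spacings, spacing number $i$ meets this requirement with probability at least

$$1-e^{-yn_i/n_j}\ge(n_i/n_j)(1-e^{-y}).$$

Since $n_j\ge k$, the product of these bounds over the block is at least

$$\omega_k(y)=\frac{k!}{k^k}(1-e^{-y})^k .$$

After index $\kappa$, we have $C(P_{(\kappa+l)}-P_{(\kappa)})\ge4l/(n-\kappa)$ for all $l$. By Lemma 3(i), the corresponding increments of $\boldsymbol U$ are all at most $4l/(n-\kappa)$ with conditional probability at least $3/4$. Therefore

$$T(C\boldsymbol P)\ge\tfrac34\prod_{i\le d}\omega_{k_i}(y_i).$$

In particular, $T(C\boldsymbol P)\le\alpha$ requires $d\ge1$.

**Summing over blocks.** For fixed block lengths, the law of the block means is dominated by the product of the measures $\mu_{k_i}$, where

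$$\mu_k([0,y])=\frac{(ky)^k}{k!\,C^k}\le(ey/C)^k .$$

On $(0,4)$, we have $(y/(5e))^k\le\omega_k(y)\le1$. Since $5e^2<37$,

$$\mu_k\{y<4:\omega_k(y)\le u\}\le(37/C)^k\min(u,1).\tag{8}$$

Let $\epsilon=(LC)^{-1/2}$ and $\theta=1-\epsilon$. We take a union bound over $d$ and the block lengths. We first sum over $k_1$ and integrate out $y_1$, using (8) and $\min(u,1)\le u^\theta$. The ordering of the other means gives a factor $1/(d-1)!$. Thus

$$\pi_n(\alpha,C)\le\frac{74}C\Big(\frac{4\alpha}3\Big)^\theta\sum_{d\ge1}\frac{M^{d-1}}{(d-1)!},\qquad M=\sum_{k\ge1}\int_0^4\omega_k^{-\theta}\,d\mu_k .$$

The term $k=1$ is at most $C^{-1}\int_0^4(1+y^{-\theta})\,dy\le(7+1/\epsilon)/C$. By (8), each term with $k\ge2$ is at most $(37/C)^k/\epsilon$. Hence

$$M\le\frac7C+\Big(1+\frac{2738}C\Big)\sqrt{L/C}.$$

Together with $\alpha^\theta=\alpha e^{\sqrt{L/C}}$, this gives (7). ∎

### A.6 Proof of Theorem 2(c)

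We first show that $T(\boldsymbol P)=m^{-2\gamma+o_{\mathbb P}(1)}$ for a uniform sample $\boldsymbol P$ of size $m$.

Write $P_{(k)}=(e_1+\dots+e_k)/g$, where $e_1,\dots,e_{m+1}$ are independent standard exponentials with sum $g$. Let $(e'_j)$ be an independent copy. Given $(e_j)$, let $\mathbb Q$ be the law of $(e_j')$, and let $\mathbb Q_g$ be this law conditioned on $\sum_je'_j=g$. Under $\mathbb Q_g$, we may take $U_{(k)}=(e'_1+\dots+e'_k)/g$. Put $N=\lfloor m/3\rfloor$ and

$$D_k=\sum_{j\le k}(e_j-e'_j),\qquad \bar D_k=\sum_{j>m+1-k}(e_j'-e_j).$$

Define

$$F=\{D_k\ge0\text{ and }\bar D_k\ge0\text{ for all }k\le N\},\qquad F'=F\cap\{D_N\le2\sqrt m,\ \bar D_N\le2\sqrt m\}.$$

Under $\mathbb Q_g$, the event $F$ says that $U_{(k)}\le P_{(k)}$ for the first $N$ and the last $N$ ranks.

Under $\mathbb Q$, the two ends are independent. The persistence theorem with $x=1$ and $b=\infty$ gives $\mathbb Q(F)\le m^{-2\gamma+o_{\mathbb P}(1)}$. For a lower bound, require $D_1\ge e_1/2$ and $\bar D_1\in[1,2]$. These events have $\mathbb Q$-probabilities whose reciprocals are $O_{\mathbb P}(1)$. Apply the theorem with $b=1$ to the remaining steps, taking $x=e_1/2$ and $x=1$, respectively. This gives $\mathbb Q(F')\ge m^{-2\gamma+o_{\mathbb P}(1)}$.

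Let $\Sigma$ be the sum of the $2N$ outer variables $e'_j$, and let $f_r$ be the Gamma$(r,1)$ density. The law of these variables under $\mathbb Q_g$ has density

$$f_{m+1-2N}(g-\Sigma)/f_{m+1}(g)$$

with respect to their law under $\mathbb Q$. By the local limit theorem, the supremum of this density is $O_{\mathbb P}(1)$. On $F'$,

$$g-\Sigma=\sum_{N<j\le m+1-N}e_j+D_N-\bar D_N=m+1-2N+O_{\mathbb P}(\sqrt m),$$

so the supremum of its reciprocal over $F'$ is also $O_{\mathbb P}(1)$. Hence $\mathbb Q_g(F)=m^{-2\gamma+o_{\mathbb P}(1)}$.

By Harris's inequality,

$$\mathbb Q_g(F)\ \ge\ T(\boldsymbol P)\ \ge\ \mathbb Q_g(F)\;\mathbb P\big(U_{(k)}\le P_{(k)}\text{ for }N<k\le m-N\ \big|\ \boldsymbol P\big).$$

We have $\max_k|P_{(k)}-k/m|=O_{\mathbb P}(m^{-1/2})$. A Brownian bridge stays below any given constant on $[1/3,2/3]$ with positive probability. By Donsker's theorem, the reciprocal of the last factor is therefore $O_{\mathbb P}(1)$. This proves the claim.

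Now fix a small $\delta>0$. Then $\pi_m(m^{-2\gamma+\delta},1)\to1$. Also, $\pi_n(n^{-2\gamma-\delta},1)\le\alpha$ for all $n\ge n_0$, say. Since $T>0$ almost surely, $\pi_n(m^{-2\gamma-\delta},1)\to0$ for each $n<n_0$. Thus, for large $m$, we have $\pi_n(m^{-2\gamma-\delta},1)\le\alpha$ for all $n\le m$. Lemma 1 completes the proof. ∎

### A.7 Proof of Theorem 3

Write $G(v)=v+\sqrt v(\psi(v)-z)$. This function is non-decreasing.

**(ii) implies (i).** Let all $p$-values be independent and uniform, and put $\mathcal J_j=\{i:P_i\le j/m\}$. Let $q_j$ be the largest integer with $\mathbb P(\Pi(j)\ge q_j)\ge\alpha$. By the Berry–Esseen theorem, $q_j\le j+z\sqrt j+O(1)$.

If $j/m\le\tau$, then every $\mathcal K$ satisfies

$$T(\boldsymbol P^\tau_{\mathcal K})\le\mathbb P\big(\mathrm{Bin}(m,j/m)\ge k\big)\qquad\text{at }k=|\mathcal K\cap\mathcal J_j|.$$

So $V^*_\alpha(\mathcal J_j;\boldsymbol P^\tau)\le q_j$ for fixed $j$ and large $m$. With probability at least $1-\alpha$, we have $V(\mathcal J_j;\boldsymbol P)=|\mathcal J_j|$ for all $j$. Apply (2) for $j\le j_0$, and let first $m$ and then $j_0$ tend to infinity. This gives

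$$\mathbb P\big(\Pi(j)\le G(q_j)+A\text{ for all }j\big)\ge1-\alpha .$$

For large $j$,

$$G(q_j)+A\le j+\sqrt j\,\psi(2j)+O(\log j)\le j+\sqrt j\,\psi_2(j),$$

where $\psi_2(x)=\psi(2x)+1/\psi(2x)$ is non-decreasing. Feller's test gives $I(\psi_2)<\infty$. Since $\psi(2x)^2\le\psi_2(x)^2\le\psi(2x)^2+3$, we get $I(\psi)<\infty$.

**(i) implies (ii).** Replace $\psi(x)$ by its minimum with $\max\{z,2\sqrt{\log\log(x+e^e)}\}$. This preserves (i) and strengthens (2). By monotonicity, $I(\psi)\ge\psi(x)e^{-\psi(x)^2/2}\log x$, so $\psi(x)^2\ge(2-o(1))\log\log x$. Put

$$D=10/\varphi(z),\qquad \psi_1=\max\{1,\ \psi-3(D+1)/\psi\},\qquad b(x)=\sqrt x\,\psi_1(x)+B .$$

Then $\psi_1$ is continuous and non-decreasing, and $I(\psi_1)<\infty$.

*The level of (3).* Feller's test, applied to $\psi_1(j-1)$, and interpolation between integers show that

$$\sup_{x\ge0}\{\Pi(x)-x-\sqrt x\,\psi_1(x)\}<\infty\quad\text{almost surely.}$$

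By Lemma 3(iii), the probability of crossing the first boundary in (3) tends to zero as $B\to\infty$, uniformly in $n$. By Lemma 3(ii), applied on the intervals $(2^{-j-1},2^{-j}]$, the second boundary is crossed with probability at most $4B^{-2}\sum_{j\ge0}2^{-j+4(j+1)/5}$. We fix $B$ so that the total is at most $\alpha_0$.

*Reduction.* Let $\mathcal K$ be a set that (3) does not reject. Put $n=|\mathcal K|$, $v=|\mathcal K\cap\mathcal J|$ and $N=N_{\mathcal K}$. For all sufficiently large $v$, we will find $\mathcal K'\subseteq\mathcal K$ and an integer $w$ such that

$$T(\boldsymbol p^\tau_{\mathcal K'})>\alpha,\qquad|\mathcal K'\cap\mathcal J|\ge w,\qquad v\le G(w).\tag{9}$$

This gives $v\le G(V_\alpha^*(\mathcal J;\boldsymbol p^\tau))$. Smaller values of $v$ are absorbed in $A$, so (2) follows. All estimates below hold as $v\to\infty$, uniformly in $n\ge v$ and in the data.

Put

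$$\lambda=\sqrt{\log\log v},\qquad\rho=v/n,\qquad s=\lceil\lambda^{2/3}\sqrt n\,\rceil .$$

For large $v$, we have $s\le n/2$, and $\lambda\le\psi_1\le\psi\le3\lambda$ on $[v/2,v]$.

Given an integer $w\le\min(v,n-s)$, put $r=v-w$. Form $\mathcal K'$ from the $w$ largest $p$-values in $\mathcal K\cap\mathcal J$, and then add the largest remaining $p$-values of $\mathcal K$ until the size is $n-s$. If no added $p$-value is at most $t$, then $N_{\mathcal K'}(t)=(N_{\mathcal K\cap\mathcal J}(t)-r)_+$. Otherwise all $s$ omitted $p$-values are at most $t$, and $N_{\mathcal K'}(t)=N(t)-s$.

Let $N'(t)=(n-s)t+Z(t)$ be the counting function of $n-s$ independent uniforms. By the previous paragraph, $T(\boldsymbol p^\tau_{\mathcal K'})\ge\mathbb P(E_1\cap E_2)$, where

$$E_1=\{N'(t)\ge\min(N(t),v)-r\text{ for all }t\},\qquad E_2=\{N'(t)\ge N(t)-s\text{ for all }t\le\tau\}.$$

Since $N(t)\le nt+B\sqrt n$, the event $E_2$ holds if $\sup_t|Z(t)|\le(1-\tau)s-B\sqrt n$. By Lemma 3(ii),

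$$\mathbb P(E_2^c)=O(\lambda^{-4/3})=o(1/\lambda).$$

There are two cases for $E_1$.

**Case 1: $\rho\ge\lambda^{-4}$.** Take $r=\lceil\lambda^{3/4}\sqrt v\,\rceil$. Then

$$s\rho\le2\lambda^{2/3}\sqrt v=o(r),\qquad B\sqrt n\,\rho^{2/5}\le B\lambda^{2/5}\sqrt v=o(r).$$

In particular, $n-s\ge n(1-r/v)\ge w$, as required.

Suppose that $\sup_{t\le\rho}|Z(t)|\le r/2$. The second boundary in (3) then gives $N'(t)\ge N(t)-r$ for $t\le\rho$. For $t\ge\rho$, we have $N'(t)\ge v-s\rho+Z(\rho)\ge v-r$. So Lemma 3(ii) gives $\mathbb P(E_1^c)\le16v/r^2\to0$. Finally, $G(w)\ge w+\sqrt{v/2}\,(\lambda-z)\ge v$. This proves (9).

**Case 2: $\rho<\lambda^{-4}$.** Let $x_0$ solve $x_0+b(x_0)=v$, so that $x_0\sim v$. Put

$$t_0=x_0/n,\qquad w=\lfloor x_0+(z-D/\lambda)\sqrt{x_0}\rfloor,\qquad\kappa=x_0+\tfrac12\lambda\sqrt{x_0}.$$

For large $v$, we have $x_0\le w\le v\le n-s$. Since $\psi_1(x_0)\le\psi(x_0)-(D+1)/\lambda$,

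$$v-w\le\sqrt{x_0}\,(\psi(x_0)-z)-\sqrt{x_0}/\lambda+B+1\le\sqrt w\,(\psi(w)-z).$$

Thus $v\le G(w)$.

For $t=(1-u)t_0$ with $u\in[0,1]$, we have

$$b(x_0)-b(nt)\ge\psi_1(x_0)(\sqrt{x_0}-\sqrt{nt})\ge\tfrac12\lambda\sqrt{x_0}\,u .$$

The first boundary in (3) therefore gives $N(t)-r\le w-\kappa u$. For $t\ge t_0$, we have $\min(N(t),v)-r\le w$. So $E_1$ holds if

$$N'((1-u)t_0)\ge w-\kappa u\qquad\text{for all }u\in[0,1].\tag{10}$$

Condition on $N'(t_0)=k=w+j$, where $j\ge0$ and $k\le x_0+\lambda\sqrt{x_0}/4$. Then $k-N'((1-u)t_0)$, as a function of $u$, counts $k$ independent uniforms. Condition (10) fails only if this count exceeds $j+\kappa u$ for some $u$.

Let $\theta=\lambda/(8\sqrt{x_0})$. Then $k(e^\theta-1)\le k\theta(1+\theta)\le\theta\kappa$. Apply Lemma 3(iii) and the maximal inequality for the martingale $\exp\{\theta\Pi(ku)-ku(e^\theta-1)\}$. The conditional probability that (10) fails is at most $2e^{-\theta j}$.

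The variable $N'(t_0)$ is binomial. Its mean is $x_0-st_0$, where $st_0\le2\lambda^{-4/3}\sqrt v$, and its variance is $x_0(1+O(\lambda^{-4}))$. For large $v$, its point probabilities are at most $1/(2\sqrt{x_0})$. The Berry–Esseen theorem gives

$$\mathbb P(N'(t_0)\ge w)=\alpha+\frac{\varphi(z)D+o(1)}\lambda=\alpha+\frac{10+o(1)}{\lambda}.$$

Chebyshev's inequality gives $\mathbb P(N'(t_0)>x_0+\lambda\sqrt{x_0}/4)\le16/\lambda^2$. Hence

$$\mathbb P(E_1)\ge\alpha+\frac{10+o(1)}\lambda-\frac{16}{\lambda^2}-\frac1{\sqrt{x_0}}\sum_{j\ge0}e^{-\theta j}=\alpha+\frac{2+o(1)}\lambda .$$

Since $\mathbb P(E_2^c)=o(1/\lambda)$, we obtain $\mathbb P(E_1\cap E_2)>\alpha$ for large $v$. This proves (9). ∎

### A.8 Proof of Lemma 2

Let all $p$-values be independent and uniform, and put $X_j=m(1-P_{(m+1-j)})$. Then $(X_1,X_2)$ converges in distribution to the first two arrival times $(\Gamma_1,\Gamma_2)$ of $\Pi$. Choose $a_j$ with $\mathbb P(\Gamma_j>a_j)=\alpha$.

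The event $\{\Gamma_1>a_1\}\cup\{\Gamma_2>a_2\}$ has probability greater than $\alpha$. So for some $\delta\in(0,1/2)$ and all large $m$, the event

$$E=\{X_j\ge a_j/(1-2\delta)\text{ for }j=1\text{ or }j=2\}$$

has probability greater than $\alpha$.

On $E$, let $j$ be such an index. Considering only the $j$th largest $p$-value, every $\mathcal K$ with $|\mathcal K|\ge(1-\delta)m$ satisfies

$$T(\boldsymbol P_{\mathcal K})\le\mathbb P\Big(\mathrm{Bin}\Big(\lceil(1-\delta)m\rceil,\frac{a_j}{(1-2\delta)m}\Big)<j\Big)\longrightarrow\mathbb P\Big(\Gamma_j>\frac{1-\delta}{1-2\delta}\,a_j\Big)<\alpha .$$

Thus $V^*_\alpha(\mathcal I;\boldsymbol P)\le(1-\delta)m$ on $E$ for large $m$. The event $V(\mathcal I;\boldsymbol P)=m$ has probability at least $1-\alpha$, so it intersects $E$. ∎

### A.9 Proof of Theorem 4

Put $C_j=1+1/j$. By (5), there are constants $K_j$, not depending on $\alpha$, such that $\beta_j=\alpha e^{-K_j\sqrt L}$ satisfies $\sup_n\pi_n(\beta_j,C_j)\le2^{-j}\alpha/3$. By (7), we can choose $C_\alpha\sim4L/(\log L)^2$ with $\sup_n\pi_n(\alpha,C_\alpha)\le\alpha/3$.

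Reject $\mathcal K$ if at least one of the following holds:

- $T(C_j\boldsymbol p_{\mathcal K})\le\beta_j$ for some $j\ge1$;
- $T(C_\alpha\boldsymbol p_{\mathcal K})\le\alpha$;
- condition (3) holds, with $\alpha_0=\alpha/3$.

This test is monotone and symmetric, and has size at most $\alpha$. Its closure is no larger than the closure of any of its components. Matching at inflation $C_j$ implies matching at every larger inflation. The three statements now follow from Lemma 1, Theorem 2(b) and Theorem 3. ∎
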